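\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem*{informal}{Informal Theorem}

\newcommand{\Y}{\mathcal{Y}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\hM}{\widehat{M}}
\newcommand{\hpi}{\widehat{\pi}}

\title{The Annotator Complexity of Universal Alignment:\\
Sharp Limits of Test-Time Scaling with Finite Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A language model can serve users who disagree by offering each of them several responses. Cai and Zheng showed that, when the population's preferences are known, $k$ samples from one policy can achieve win rate $\frac{k}{k+1}$ against every single response. We determine how much of this guarantee can be learned from finitely many annotators. With $m$ possible responses, the number of annotators needed for win rate $1-\eps$ is
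\[
(1+o(1))\,\frac{\ln(1/\eps)}{\eps}\cdot\frac{\ln m}{\ln k}
\]
whenever $\eps\to0$, $k\eps\to\infty$ and $\log_k m\to\infty$. The lower bound holds for every learner, even one that sees complete rankings and correlates its $k$ outputs. The upper bound is attained by independent samples from a single-output policy. Hence, with $n$ annotators, the rate $\frac{k}{k+1}$ lasts until $k$ is about $n/\ln m$. Beyond that point, halving the loss requires squaring $k$.

We also show that $\Theta(k\ln m/\gamma^2)$ annotators are necessary and sufficient to come within a factor $1+\gamma$ of the loss $\frac1{k+1}$ when $m$ is large. Finally, we construct a population on which the equilibrium of the multi-player alignment game overfits. Solved exactly on the annotators, it has win rate at most $2\%$ at a sample size where $1-O(\ln^2k/k)$ is achievable on every population.
\end{abstract}

\section{Introduction}
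Large language models (LLMs) are post-trained on the judgments of a limited group of annotators and then deployed to a far larger population. When users disagree about what a good response is, many of them will have tastes that no annotator shares. A theory of pluralistic alignment has to account for these users too.

\citet{CZ} proposed to handle disagreement by test-time scaling: the model generates $k$ responses and each user keeps the best one. They proved that $k$ independent samples from a symmetric Nash equilibrium of a $(k+1)$-player game have win rate at least $\frac{k}{k+1}$ against every single-output opponent, and that no policy does better in general. The convergence of the win rate to one is called \emph{asymptotic universal alignment}, or U-alignment. Its rate does not depend on the number of possible responses, which matters because that number is enormous for an LLM. The policy, however, is defined from the preferences of the entire population. We therefore ask:
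\begin{center}
\emph{How far can test-time scaling take a model that is trained on $n$ annotators?}
\end{center}
One might expect additional samples to make up for missing data, since the model can hedge across its guesses about the population. One might equally expect a statistical error that hedging cannot reduce. We show that samples do substitute for data, but only logarithmically, and we find the exchange rate including its leading constant.

\subsection{Our Model and Results}
We fix a prompt with $m$ possible responses. Each user ranks the responses, and the annotators are independent draws from the population of users. The learner sees the complete ranking of every annotator. Our lower bounds therefore also apply to pairwise comparisons, top choices and adaptive questions about these rankings.

\subsubsection{Annotator Complexity}
The \emph{loss} of a $k$-output policy is the largest probability, over responses $y$, that a random user strictly prefers $y$ to all $k$ outputs. Loss at most $\eps$ is the same as $(k,1-\eps)$-robust alignment in the sense of \citet{CZ}.

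\begin{definition}[Annotator Complexity]
A \emph{learner} is a randomized map from $n$ rankings to a $k$-output policy. The \emph{annotator complexity} $n^*(\eps,k,m)$ is the least $n$ for which some learner, on every population, returns a policy of loss at most $\eps$ with probability at least $1/2$.
\end{definition}

\subsubsection{Our Result}
\begin{informal}
If $\eps$ is small, $k$ is much larger than $1/\eps$, and $\log_km$ is large, then
\[
n^*(\eps,k,m)=(1+o(1))\,\frac{\ln(1/\eps)}{\eps}\,\log_km .
\]
Below this threshold every learner fails on some population with probability tending to one. Above it, test-time scaling of a single-output policy succeeds with probability tending to one.
\end{informal}
Theorem~\ref{thm:main} is the formal statement. The same formula holds whether $k$ is barely larger than $1/\eps$, polynomial in $1/\eps$, or far larger.

\paragraph{Two Phases of Test-Time Scaling.}
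For $k\ll n/\ln m$, loss $\frac{1+o(1)}{k+1}$ is achievable, as if the population were known. For $k\gg n/\ln m$ and $1\ll\log_km\ll n$, the optimal loss is $(1+o(1))\frac{\ln r}{r}$ with $r=n/\log_km$ (Corollary~\ref{cor:phases}). Doubling $k$ halves the loss in the first phase, while in the second phase $k$ must be squared. We also determine the cost of the first phase: for large $m$, loss $\frac{1+\gamma}{k+1}$ takes $\Theta(k\ln m/\gamma^2)$ annotators.

\paragraph{Optimal Learning via One-Pass Self-Play.}
Our lower bound comes from a simple population, and most of the work is in proving that no population is harder. The learner averages several runs of self-play, each of which uses an annotator at most once. Robust alignment must hold against all $m$ responses simultaneously, and a union bound over them needs about $\ln m/\eps$ annotators however large $k$ is. We use the transitivity of each user's ranking to control most responses without a union bound. The regret bound then limits the \emph{number} of remaining responses, and a union bound over these alone gives the exact constant.

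\paragraph{Limits of the Equilibrium Policy.}
The direct way to apply the framework of \citet{CZ} is to solve their game on the annotators. This can be very wasteful. In our example one compromise response has loss $k^{-2}$, yet every symmetric equilibrium discards it in favor of responses tailored to the annotators (Theorem~\ref{thm:mpne}). The equilibrium can miss loss $\frac2{k+1}$ with $\Theta(k^2\ln m/\ln^2k)$ annotators, although $O(k\ln m)$ suffice.

\subsection{Related Works}
\paragraph{Social Choice Theory}
Robustly aligned multi-output policies correspond to the stable lotteries of \citet{CJMW} and \citet{JMW}. For rankings, the product form was also obtained by \citet{CRTW}. These are existence results for known preferences. To round a lottery to a committee, \citet{JMW} and \citet{CLRVW} set aside the voters for whom the sampled committee falls below a personal threshold. Lemma~\ref{lem:transitive} applies their idea to the randomness of the training data. Replacing the power function in the game by other functions of the rank is also known \citep{CLRVW,Shah}.

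\paragraph{Social Choice from Sampled Voters}
\citet{HPSWY} compute committees of loss $O(1/k)$ from $\mathrm{poly}(m)$ users who each make $\widetilde O(k)$ comparisons. Their emphasis is on the effort per user, whereas we leave that effort unrestricted and determine the number of users. \citet{Kehne} studies the sample complexity of proportionality for approval ballots. \citet{BD} study winner prediction and prove a lower bound for Condorcet-consistent rules that has the same form as the case $k=1$ of Proposition~\ref{prop:planted}. We know of no earlier bounds that determine the tradeoff between annotators and test-time samples in robust alignment.

\paragraph{Learning Theory}
Lemma~\ref{lem:mw} is the standard analysis of multiplicative weights and online-to-batch conversion \citep{FS,Lit}. The form of our threshold resembles the $\frac d\eps\ln\frac1\eps$ bound for $\eps$-nets \citep{KPW}, and coupon collecting is a familiar source of such logarithms. Lemma~\ref{lem:restart} is in the spirit of restart strategies for Las Vegas algorithms \citep{LSZ}.

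\paragraph{Comparison with \citet{Joshi}}
The closest learning result is due to \citet{Joshi}. For a finite class $\mathcal R$ of binary rewards, they use multiplicative weights to obtain pass@$k$ error $O(\log_k|\mathcal R|/n)$ from $n$ correct demonstrations; see \citet{HWX} for a related model. The observation that $k$ guesses change the base of the logarithm is thus not ours. Their benchmark is one reward function fixed before training. Ours is the best response to the \emph{trained} policy, in a population that may have no consensus. This changes the answer by an unbounded factor (Remark~\ref{rem:fixed}).

\section{Preliminaries}
\subsection{Preferences}
Let $\Y$ be the set of $m$ responses. A \emph{user} $v$ is a ranking $\succcurlyeq_v$ of $\Y$, possibly with ties, and a \emph{population} $\D$ is a distribution over users. These populations are among the random utility preferences of \citet{CZ}. The annotators $v_1,\dots,v_n$ are i.i.d.\ from $\D$. For a $k$-output policy $\sigma\in\Delta(\Y^k)$, let
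\[
\Loss(\sigma,y):=\Pr_{v\sim\D,\,S\sim\sigma}[\,y\succ_v z\text{ for all }z\in S\,],
\qquad
\Loss(\sigma):=\max_{y\in\Y}\Loss(\sigma,y).
\]
For a single-output policy $\pi\in\Delta(\Y)$, let $G_v(\pi,y):=\pi(\{z:z\succcurlyeq_v y\})$. This is linear in $\pi$, and it can only decrease when $y$ is replaced by a response that $v$ prefers. The policy $\pi^{\otimes k}$ draws $k$ independent samples from $\pi$, so
\[
\Loss(\pi^{\otimes k},y)=\E_{v\sim\D}\big[(1-G_v(\pi,y))^k\big].
\]

We write $L:=\ln(1/\eps)$ and $N:=(L/\eps)\log_km$. Theorems~\ref{thm:lower} and~\ref{thm:upper} concern an arbitrary sequence of parameters with
\begin{equation}\label{eq:regime}
\eps\to0,\qquad k\eps\to\infty,\qquad \log_km\to\infty .
\end{equation}
All $o(\cdot)$ terms are uniform over populations, learners, users and responses. Inequalities in asymptotic arguments are asserted for all sufficiently late terms of the sequence.

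\subsection{Alignment Methods}
\paragraph{Empirical MPNE}
In the $(k+1)$-player alignment game of \citet{CZ}, a player's utility is the probability that a random user strictly prefers her response to those of all the other players. A symmetric equilibrium is called a multi-player Nash equilibrium (MPNE) policy. We call $\pi$ an \emph{empirical MPNE} if it is an MPNE for the uniform distribution over the annotators. Equivalently, every response in the support of $\pi$ maximizes
\begin{equation}\label{eq:payoff}
u(y):=\frac1n\sum_{t=1}^n(1-G_{v_t}(\pi,y))^k .
\end{equation}

\paragraph{One-Pass Self-Play}
Fix a nonincreasing $g:[0,1]\to[0,1]$, a number $\mu\ge\int_0^1g$, and a step size $\lambda>0$. Let $\ell_v(\pi,y):=g(G_v(\pi,y))$. A \emph{run} on $v_1,\dots,v_n$ has iterates $\pi_1,\dots,\pi_n$, where $\pi_1$ is uniform and
\[
\pi_{t+1}(y)\ \propto\ \pi_t(y)\exp\big(\lambda\,\ell_{v_t}(\pi_t,y)\big).
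\]
For $g(x)=(1-x)^k$, this is self-play in the alignment game with one new annotator per round. The empirical and true cumulative scores of a response are
\[
\hM(y):=\sum_{t=1}^n\ell_{v_t}(\pi_t,y),
\qquad
M(y):=\sum_{t=1}^n\E_{v\sim\D}[\ell_v(\pi_t,y)].
\]
Both are random, because the iterates depend on the annotators. The next lemma is proved in Appendix~\ref{app:prelim}.

\begin{lemma}\label{lem:mw}
A run has the following properties.
\begin{enumerate}
\item[(1)] For every sequence of annotators and every nonempty $H\subseteq\Y$,
\[
\frac1{|H|}\sum_{y\in H}\hM(y)\le\frac{\ln(m/|H|)+n\mu(e^\lambda-1)}{\lambda}.
\]
\item[(2)] $\E\hM(y)=\E M(y)$ for every $y$.
\item[(3)] $\Pr\big[(1-e^{-\eta})M(y)>\eta\hM(y)+\tau\big]\le e^{-\tau}$ for every $y$ and all $\eta,\tau>0$.
\end{enumerate}
\end{lemma}

\section{U-Alignment from Finite Data: Limits of Test-Time Scaling}\label{sec:lower}
Both lower bounds in this section use strict rankings and allow arbitrary multi-output policies.

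\subsection{A Population with Unseen Tastes}
Suppose that a response has $d$ features, each taking one of $K$ symbols, and that each user wants one symbol in one feature. For each feature there are $b$ groups of users. If $K\gg k$, the learner cannot guess what a group wants without meeting one of its members. The opponent can please one missed group in \emph{every} feature with a single response.

\begin{proposition}[Unseen Tastes]\label{prop:unseen}
Let $b,K\ge1$ and $d\ge2$ be integers with $K^d\le m$ and $b\eps<1$, and let $\rho:=(1-\frac1{bd})^n$. For every learner with $n$ annotators, there is a population of strict rankings on which its output $\sigma$ satisfies
\[
\Pr[\Loss(\sigma)\le\eps]\le\frac1{1-b\eps}\left(\frac kK+\frac{1-\rho}{b\rho}\right).
\]
\end{proposition}
\begin{proof}
Identify $[K]^d$ with a subset of $\Y$, and let $A_{i,s}:=\{y\in[K]^d:y_i=s\}$. Let $v_{i,s}$ rank $A_{i,s}$ above its complement, using a fixed order within each part. Draw independent uniform symbols $s_{ij}\in[K]$ for $(i,j)\in[d]\times[b]$. A user receives a uniform \emph{label} $(i,j)$ and has the ranking $v_{i,s_{ij}}$. It suffices to bound the success probability on average over the symbols.

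Call a label \emph{unseen} if no annotator has it, and let $I$ be the set of features that have an unseen label. One label is unseen with probability $\rho$, and two given labels are both unseen with probability $(1-\frac2{bd})^n\le\rho^2$. The number of unseen labels of feature $i$ thus has mean $b\rho$ and variance at most $b\rho(1-\rho)$. By Chebyshev's inequality, $\Pr[i\notin I]\le(1-\rho)/(b\rho)$.

Condition on the annotators' labels, the symbols of those labels, and the learner's randomness. This fixes $I$ and $\sigma$, while the symbols of the unseen labels remain uniform. For $i\in I$, let $y^*_i$ be the symbol of the first unseen label of feature $i$, and let
\[
z_i:=\Pr_{S\sim\sigma}[S\text{ meets }A_{i,y_i^*}].
\]
For $i\notin I$, set $y_i^*:=1$ and $z_i:=1$. Any $k$ responses meet at most $k$ of the disjoint sets $A_{i,1},\dots,A_{i,K}$, so $z_i$ has conditional expectation at most $k/K$ for $i\in I$. Removing the conditioning, $\bar z:=\frac1d\sum_iz_i$ satisfies $\E\bar z\le k/K+(1-\rho)/(b\rho)$.

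A user with the first unseen label of feature $i$ strictly prefers $y^*$ to all of $S$ whenever $S$ misses $A_{i,y_i^*}$. Hence $\Loss(\sigma,y^*)\ge(1-\bar z)/b$. Loss at most $\eps$ forces $\bar z\ge1-b\eps$, and Markov's inequality gives the claim.
\end{proof}

\begin{theorem}[Lower Bound]\label{thm:lower}
Assume \eqref{eq:regime}, fix $\gamma\in(0,1)$, and let $n\le(1-\gamma)N$. For every learner, there is a population of strict rankings on which it achieves loss at most $\eps$ with probability $o(1)$.
\end{theorem}
\begin{proof}
Apply Proposition~\ref{prop:unseen} with $b=\lfloor(1-\gamma/2)/\eps\rfloor$, $K=\lceil k\ln k\rceil$ and $d=\lfloor\log_Km\rfloor=(1-o(1))\log_km$. Then $1-b\eps\ge\gamma/2$ and $k/K\to0$. Moreover,
\[
\ln\frac1\rho\le\frac n{bd-1}\le(1+o(1))\frac{1-\gamma}{1-\gamma/2}\,L\le(1-\gamma/2)L .
\]
Thus $b\rho\ge b\eps^{1-\gamma/2}\to\infty$.
\end{proof}

\begin{remark}
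Taking $b=1$ and $K=k^2$ shows that if $k\to\infty$ and $1\le n=o(\log_km)$, then no learner can guarantee any constant positive win rate.
\end{remark}

\subsection{The Cost of the Rate $k/(k+1)$}
Close to the loss $\frac1{k+1}$, the learner must also detect a response that is only slightly better than the others. Appendix~\ref{app:lower} proves the following bound by planting such a response.

\begin{proposition}[Lower Bound near the Optimal Rate]\label{prop:planted}
For all $k\ge1$, $m\ge2$ and $0<\gamma\le1/6$,
\[
n^*\Big(\frac{1+\gamma}{k+1},k,m\Big)\ge\frac{k+1}{24\gamma^2}\ln\frac{\gamma m}{8k}.
\]
\end{proposition}

\section{U-Alignment from Finite Data: Power of One-Pass Self-Play}
We now match both lower bounds with single-output policies.

\subsection{A Single Run}
Let $\bar\pi:=\frac1n\sum_t\pi_t$ be the average iterate of a run with $g(x)=(1-x)^k$. Since $g$ is convex,
\begin{equation}\label{eq:jensen}
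\Loss(\bar\pi^{\otimes k},y)\le M(y)/n\qquad\text{for all }y.
\end{equation}

\begin{proposition}[Guarantee of a Single Run]\label{prop:single}
For all $k,m,n\ge1$ and $\delta\in(0,1)$, there is a step size such that, on every population, with probability at least $1-\delta$,
\[
\Loss(\bar\pi^{\otimes k})\le\left(\sqrt{\frac1{k+1}}+\sqrt{\frac{\ln(m^2/\delta)}n}\right)^2 .
\]
\end{proposition}
\begin{proof}
Let $\mu=\frac1{k+1}$, $\beta=\ln(m^2/\delta)/n$, $s=\sqrt{\beta/\mu}$ and $e^\lambda=1+s$. Apply Lemma~\ref{lem:mw}(3) to every response with $\eta=\lambda$ and $\tau=\ln(m/\delta)$, and apply Lemma~\ref{lem:mw}(1) to singletons. With probability at least $1-\delta$, every $y$ satisfies $\frac s{1+s}M(y)\le n\beta+n\mu s$. This rearranges to $M(y)/n\le(\sqrt\mu+\sqrt\beta)^2$, and \eqref{eq:jensen} finishes the proof.
\end{proof}

This guarantee never falls below $\ln m/n$. To go further, we combine runs that start at different times.

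\subsection{Self-Play with Restarts}
\begin{theorem}[Upper Bound]\label{thm:upper}
Assume \eqref{eq:regime}, fix $\gamma>0$, and let $n\ge(1+\gamma)N$. There is a learner that returns a single-output policy $\hpi$ such that, on every population, $\Loss(\hpi^{\otimes k})\le\eps$ with probability $1-o(1)$.
\end{theorem}

Fix a constant $c\in(0,1)$ with $c^2(1+\gamma)>1$, and let $R:=\lceil L^2\rceil$. We discard fewer than $R=o(N)$ annotators so that $n=Rh$ for an integer $h$. We still have $n\ge N/c^2$, and therefore
\begin{equation}\label{eq:budget}
\ln m\le c^2\eps n\,\frac{\ln k}L,\qquad \eps n\to\infty .
\end{equation}
Our first lemma says how many responses a union bound can handle.

\begin{lemma}[Union Bound]\label{lem:union}
Suppose that a run satisfies $\max_y\hM(y)=o(\eps n)$ uniformly over sequences of annotators. Let $H\subseteq\Y$ be a nonrandom set with $|H|\le e^{c\eps n}$. Then with probability $1-o(1)$, $M(y)\le\eps n$ for all $y\in H$.
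\end{lemma}
\begin{proof}
Use Lemma~\ref{lem:mw}(3) with $\tau=\frac{1+c}2\eps n$ and a constant $\eta$ such that $1-e^{-\eta}>\frac{1+c}2$. Except with probability $|H|e^{-\tau}\le e^{-(1-c)\eps n/2}=o(1)$, every $y\in H$ satisfies $(1-e^{-\eta})M(y)\le(\frac{1+c}2+o(1))\eps n$.
\end{proof}

When $k\eps\le L^8$, this lemma and a single run will suffice. The following construction and Lemmas~\ref{lem:transitive}--\ref{lem:count} treat the main case $k\eps>L^8$.

\paragraph{The Learner.}
Set
\[
\kappa:=\frac k{L^6},\qquad g(x):=e^{-\kappa x},\qquad \mu:=\frac1\kappa,\qquad \lambda:=\ln\frac{k\eps}{L^7}.
\]
These choices give
\begin{equation}\label{eq:params}
\lambda>\ln L,\qquad n\mu e^\lambda=\eps n/L,\qquad \ln k=\lambda+L+7\ln L .
\end{equation}
For $q=0,\dots,R-1$, \emph{run $q$} starts from the uniform policy and uses the annotators $v_{qh+1},\dots,v_n$. The output $\hpi$ is the uniform average of all iterates of all runs, so each iterate has weight at least $1/(Rn)$. We reserve $\pi_t$, $M$ and $\hM$ for run $0$. Since $k/R\ge\kappa$ and $g$ is convex,
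\[
(1-G_v(\hpi,y))^k\le\exp\Big(-\frac k{Rn}\sum_{t=1}^nG_v(\pi_t,y)\Big)\le\frac1n\sum_{t=1}^n\ell_v(\pi_t,y).
\]
Averaging over $v\sim\D$ yields
\begin{equation}\label{eq:firstrun}
\Loss(\hpi^{\otimes k},y)\le M(y)/n\qquad\text{for all }y.
\end{equation}

\begin{definition}[Safe Responses]
A pair $(v,y)$ is \emph{covered} if $G_v(\hpi,y)\ge1/(\kappa R^2)$. The response $y$ is \emph{safe} for $v$ if, over the draw of the annotators, $(v,y)$ is uncovered with probability at most $\eps/L$. Let $w(y):=\Pr_{v\sim\D}[y\text{ is not safe for }v]$.
\end{definition}

Coverage is a random event, but safety and $w$ are determined by the population. The next lemma controls all responses at once by using one event per user.

\begin{lemma}[Transitivity]\label{lem:transitive}
With probability $1-o(1)$, every $y\in\Y$ satisfies $\Loss(\hpi^{\otimes k},y)\le w(y)+o(\eps)$.
\end{lemma}
\begin{proof}
For each user $v$ who has a safe response, fix a most preferred safe response $y_v$. Call $v$ \emph{unlucky} if $(v,y_v)$ is uncovered. The $\D$-mass of unlucky users has expectation at most $\eps/L$. It is therefore at most $\eps/\sqrt L$ with probability at least $1-1/\sqrt L$.

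Suppose that $y$ is safe for $v$ and that $v$ is not unlucky. Then $y_v\succcurlyeq_vy$, so $G_v(\hpi,y)\ge G_v(\hpi,y_v)\ge1/(\kappa R^2)$. Hence $(1-G_v(\hpi,y))^k\le e^{-L^6/R^2}\le e^{-L^2/4}$. On the event above, every $y$ thus satisfies
\[
\Loss(\hpi^{\otimes k},y)\le w(y)+\eps/\sqrt L+e^{-L^2/4}=w(y)+o(\eps).\qedhere
\]
\end{proof}

If a response is not safe for a user, then many independent runs fail to cover it together. We deduce that a single run must fail for a long time on average.

\begin{lemma}[Restarts]\label{lem:restart}
Every $y\in\Y$ satisfies $\E M(y)\ge(1-o(1))\,w(y)\,n/L$.
\end{lemma}
\begin{proof}
Fix a user $v$ for whom $y$ is not safe. For $1\le j\le R$, let
\[
X_j:=\sum_{t=1}^{jh}\ell_v(\pi_t,y),\qquad p_j:=\Pr[X_j>(j-1)h].
\]
If $X_j\le(j-1)h$, then the inequality $\kappa x\ge1-g(x)$ gives
\[
G_v(\hpi,y)\ge\frac1{Rn}\sum_{t=1}^{jh}G_v(\pi_t,y)\ge\frac{jh-X_j}{\kappa Rn}\ge\frac1{\kappa R^2},
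\]
so $(v,y)$ is covered. The same implication holds for the first $jh$ iterates of each of the runs $0,j,2j,\dots,(\lfloor R/j\rfloor-1)j$. These initial segments depend on disjoint sets of annotators, so they are i.i.d. Since $y$ is not safe for $v$,
\[
\eps/L<\Pr[(v,y)\text{ is uncovered}]\le p_j^{\lfloor R/j\rfloor}.
\]

Let $J:=\lfloor L^{3/2}\rfloor$ and $\alpha:=\ln(L/\eps)/(R-J)=(1+o(1))L/R$. For $j\le J$ we have $\lfloor R/j\rfloor\ge(R-J)/j$, and hence $p_j\ge e^{-\alpha j}$. Using $X_R\ge X_j$, $\alpha\to0$ and $\alpha J\to\infty$, we obtain
\[
\E X_R\ge h\sum_{j=2}^J\Pr[X_R>(j-1)h]\ge h\sum_{j=2}^Je^{-\alpha j}=(1-o(1))\frac h\alpha=(1-o(1))\frac nL .
\]
Finally, $\E M(y)$ is the average over $v\sim\D$ of the nonnegative quantity $\E\sum_{t\le n}\ell_v(\pi_t,y)$, and the bound above applies to users of total mass $w(y)$.
\end{proof}

Some responses may still have $w(y)>\eps$. However, the bound of Lemma~\ref{lem:mw}(1) improves as $H$ grows, so there cannot be too many of them.

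\begin{lemma}[Counting]\label{lem:count}
The set $H:=\{y:w(y)>c\eps\}$ satisfies $|H|\le e^{c\eps n}$.
\end{lemma}
\begin{proof}
Assume that $H$ is nonempty. By Lemma~\ref{lem:restart}, $\E M(y)\ge c^2\eps n/L$ for every $y\in H$. Since $H$ is nonrandom, parts (1) and (2) of Lemma~\ref{lem:mw} and \eqref{eq:params} give
\[
\lambda c^2\,\frac{\eps n}L\le\ln\frac m{|H|}+\frac{\eps n}L .
\]
Combining this with \eqref{eq:budget} and \eqref{eq:params},
\[
\ln|H|\le\frac{\eps n}L\big(c^2(\ln k-\lambda)+1\big)=\frac{\eps n}L\big(c^2(L+7\ln L)+1\big)\le c\eps n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
First suppose that $k\eps\le L^8$. Then $\ln k\le L+8\ln L$, so \eqref{eq:budget} gives $\ln m\le c\eps n$. Let $\hpi$ be the average iterate of one run with $g(x)=(1-x)^k$, $\mu=1/k$ and $\lambda=\ln(k\eps)\to\infty$. By Lemma~\ref{lem:mw}(1), $\hM(y)\le(\ln m+\eps n)/\lambda=o(\eps n)$ for all $y$. The claim follows from Lemma~\ref{lem:union} with $H=\Y$ and from \eqref{eq:jensen}.

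Now suppose that $k\eps>L^8$, and use the learner with restarts. By Lemma~\ref{lem:mw}(1), \eqref{eq:budget} and \eqref{eq:params}, every $y$ satisfies
\[
\hM(y)\le\frac{\ln m+\eps n/L}\lambda\le\eps n\,\frac{\lambda+L+7\ln L+1}{\lambda L}=o(\eps n).
\]
Let $H$ be the set in Lemma~\ref{lem:count}. With probability $1-o(1)$, the conclusions of Lemmas~\ref{lem:union} and~\ref{lem:transitive} both hold. For $y\in H$, the first and \eqref{eq:firstrun} give $\Loss(\hpi^{\otimes k},y)\le\eps$. For $y\notin H$, the second gives $\Loss(\hpi^{\otimes k},y)\le c\eps+o(\eps)\le\eps$.
\end{proof}

\subsection{The Annotator Complexity}
Combining the upper and lower bounds gives our main theorem.

\begin{theorem}\label{thm:main}
Under \eqref{eq:regime},
\[
n^*(\eps,k,m)=(1+o(1))\,\frac{\ln(1/\eps)}\eps\cdot\frac{\ln m}{\ln k}.
\]
In addition, for all $k\ge1$, $0<\gamma\le1/6$ and $m\ge(8k/\gamma)^2$,
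\[
\frac{(k+1)\ln m}{48\gamma^2}\le n^*\Big(\frac{1+\gamma}{k+1},k,m\Big)\le\left\lceil\frac{9(k+1)\ln(2m^2)}{\gamma^2}\right\rceil .
\]
Both upper bounds are attained by $k$ independent samples from a single-output policy.
\end{theorem}
\begin{proof}
The first statement combines Theorems~\ref{thm:lower} and~\ref{thm:upper}. In the second, the lower bound is Proposition~\ref{prop:planted} with $\gamma m/(8k)\ge\sqrt m$. The upper bound is Proposition~\ref{prop:single} with $\delta=1/2$ and $(1+\gamma/3)^2\le1+\gamma$.
\end{proof}

\begin{corollary}[Two Phases]\label{cor:phases}
Let $\eps^*:=\inf\{\eps:n^*(\eps,k,m)\le n\}$, where $k,m\ge2$, and let $r:=n/\log_km$.
\begin{enumerate}
\item[(1)] If $k\ln m/n\to0$, then $\eps^*\le(1+o(1))/(k+1)$.
\item[(2)] If $k\ln m/n\to\infty$, $\log_km\to\infty$ and $r\to\infty$, then $\eps^*=(1+o(1))(\ln r)/r$.
\end{enumerate}
\end{corollary}
\begin{proof}
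Part (1) follows from Proposition~\ref{prop:single}. In part (2) we have $r=o(k\ln k)$. This gives $k\to\infty$ and $k(\ln r)/r\to\infty$, as one sees by treating $r\le\sqrt k$ and $r>\sqrt k$ separately. For a constant $C>0$, the choice $\eps=C(\ln r)/r$ therefore satisfies \eqref{eq:regime} and has $N=(1+o(1))n/C$. Apply Theorem~\ref{thm:main} with $C<1$ and with $C>1$.
\end{proof}

\begin{remark}[Opponents Fixed before Training]\label{rem:fixed}
For one response $y$ chosen in advance, Lemma~\ref{lem:mw} with $e^\lambda=k\eps$ and \eqref{eq:jensen} give $\E\,\Loss(\bar\pi^{\otimes k},y)\le(\eps+\ln m/n)/\ln(k\eps)$. When $k\ge\eps^{-2}$ and $\eps$ is small, $O(\log_km/\eps)$ annotators thus suffice for expected loss $\eps$. By Theorem~\ref{thm:lower}, an opponent who responds to the trained policy raises the requirement by a factor $\Omega(\ln(1/\eps))$.
\end{remark}

\section{Limits of Test-Time Scaling of the Empirical MPNE}\label{sec:mpne}
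Each run above moves on after using an annotator once. We now show that solving the alignment game exactly on the same data can be far worse.

We add a compromise response to the construction of Section~\ref{sec:lower}. Fix $d\ge1$ and $\theta\in(0,0.99]$, and let $K:=k^2$. The responses are the vectors $y=(y_0,\dots,y_d)\in[K]^{d+1}$ and one further response $y^\circ$, so $m=k^{2d+2}+1$. Let $A_{i,s}$ be the set of vectors with $y_i=s$. Users have the following rankings, with ties inside each listed class:
\begin{align*}
\text{type }(i,s),\ i\in[d]:&\qquad A_{i,s}\ \succ\ y^\circ\ \succ\ \text{all other responses},\\
\text{type }(0,s):&\qquad A_{0,s}\ \succ\ \text{all other responses}.
\end{align*}
With probability $\theta$ the type is uniform on $[d]\times[K]$, and otherwise it is uniform on $\{0\}\times[K]$. Each vector is strictly preferred to $y^\circ$ by a $1/K$ fraction of users. Always answering $y^\circ$ therefore has loss $k^{-2}$.

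\begin{theorem}[The Empirical MPNE Overfits]\label{thm:mpne}
In this population, suppose that $k\le n\le\frac{dk}{28\,\theta\ln k}$. With probability $1-o(1)$ as $k\to\infty$, uniformly in $d$, $\theta$ and $n$, every empirical MPNE $\pi$ satisfies
\[
\pi(y^\circ)=0\qquad\text{and}\qquad\Loss(\pi^{\otimes k})\ge\theta(1-1/k).
\]
\end{theorem}

The proof is in Appendix~\ref{app:mpne}. Each feature $i\ge1$ has so few annotators that $k$ samples almost always give them exactly what they want. The compromise then earns almost nothing in the empirical game, although most users of these features would choose it over the $k$ samples. Two choices of $\theta$ show the size of the gap.
\begin{enumerate}
\item Take $\theta=0.99$, $d\ge28\ln k$ and $n=\lfloor dk/(28\ln k)\rfloor$. For large $k$, the empirical MPNE has win rate at most $0.02$ against $y^\circ$. With the same $n$, $k$ and $m$, Proposition~\ref{prop:single} gives win rate $1-O(\ln^2k/k)$ on every population.
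\item Take $\theta=3/k$ and $n=\lfloor dk^2/(84\ln k)\rfloor=\Theta(k^2\ln m/\ln^2k)$. The empirical MPNE has loss above $\frac2{k+1}$, a level that Proposition~\ref{prop:single} reaches with $O(k\ln m)$ annotators.
\end{enumerate}

\section{Conclusion and Discussion}
We determined the number of annotators that U-alignment requires. The rate $\frac k{k+1}$ can be learned as long as the number of annotators grows faster than $k\ln m$. Past that point, further test-time samples help only through $\ln k$. Single-output policies remain optimal under \eqref{eq:regime}, even in the leading constant, but the equilibrium of the empirical game does not.

\paragraph{Limitations and discussions.}
Our bounds are worst-case, and structured populations may need far fewer annotators. Our learners read complete rankings and keep a weight for every response, so they are statistical benchmarks and not yet practical training methods. The leading constant is open when $k\eps$ or $\log_km$ stays bounded. Theorem~\ref{thm:mpne} is asymptotic in $k$, uses rankings with ties, and concerns the unregularized game. It would be useful to know whether KL regularization alone recovers the optimal annotator complexity.

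\begin{thebibliography}{99}
\bibitem[Bhattacharyya and Dey(2015)]{BD}
A.~Bhattacharyya and P.~Dey. Sample complexity for winner prediction in elections. arXiv:1502.04354, 2015.

\bibitem[Cai and Zheng(2026)]{CZ}
Y.~Cai and W.~Zheng. Asymptotic universal alignment: A new alignment framework via test-time scaling. arXiv:2601.08777, 2026.

\bibitem[Charikar et~al.(2025a)]{CLRVW}
M.~Charikar, A.~Lassota, P.~Ramakrishnan, A.~Vetta, and K.~Wang. Six candidates suffice to win a voter majority. In \emph{STOC}, 2025.

\bibitem[Charikar et~al.(2025b)]{CRTW}
M.~Charikar, P.~Ramakrishnan, Z.~Tan, and K.~Wang. Metric distortion for tournament voting and beyond. In \emph{EC}, 2025.

\bibitem[Cheng et~al.(2020)]{CJMW}
Y.~Cheng, Z.~Jiang, K.~Munagala, and K.~Wang. Group fairness in committee selection. \emph{ACM Transactions on Economics and Computation}, 8(4), 2020.

\bibitem[Freund and Schapire(1999)]{FS}
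Y.~Freund and R.~E. Schapire. Adaptive game playing using multiplicative weights. \emph{Games and Economic Behavior}, 29, 1999.

\bibitem[Haghtalab et~al.(2026)]{HPSWY}
N.~Haghtalab, A.~D. Procaccia, H.~Shao, S.~L. Wang, and K.~Yang. Pluralistic leaderboards. arXiv:2606.02547, 2026.

\bibitem[Hanneke et~al.(2026)]{HWX}
S.~Hanneke, H.~Wang, and M.~Xu. Towards a theory of inference-time alignment with unknown rewards. arXiv:2608.15402, 2026.

\bibitem[Jiang et~al.(2020)]{JMW}
Z.~Jiang, K.~Munagala, and K.~Wang. Approximately stable committee selection. In \emph{STOC}, 2020.

\bibitem[Joshi et~al.(2025)]{Joshi}
N.~Joshi et~al. Learning to answer from correct demonstrations. arXiv preprint, 2025.

\bibitem[Kehne(2026)]{Kehne}
G.~Kehne. Proportionality from sampled approvals. arXiv:2606.10446, 2026.

\bibitem[Koml\'os et~al.(1992)]{KPW}
J.~Koml\'os, J.~Pach, and G.~Woeginger. Almost tight bounds for $\eps$-nets. \emph{Discrete \& Computational Geometry}, 7, 1992.

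\bibitem[Littlestone(1989)]{Lit}
N.~Littlestone. From on-line to batch learning. In \emph{COLT}, 1989.

\bibitem[Luby et~al.(1993)]{LSZ}
M.~Luby, A.~Sinclair, and D.~Zuckerman. Optimal speedup of Las Vegas algorithms. \emph{Information Processing Letters}, 47(4), 1993.

\bibitem[Shah(2026)]{Shah}
N.~Shah. Draw, then draw: The metric distortion of random-size stable lotteries. arXiv:2608.29308, 2026.
\end{thebibliography}

\appendix
\section{Missing Details in the Preliminaries}\label{app:prelim}
\begin{proof}[Proof of Lemma~\ref{lem:mw}]
Fix $v$ and $\pi$. List the indifference classes of $v$ from best to worst, and let $0=x_0\le x_1\le\dots$ be their cumulative masses under $\pi$. Since $g$ is nonincreasing,
\[
\sum_y\pi(y)\ell_v(\pi,y)=\sum_j(x_j-x_{j-1})g(x_j)\le\int_0^1g\le\mu .
\]
Let $W_t:=\sum_y\exp(\lambda\sum_{s\le t}\ell_{v_s}(\pi_s,y))$, so that $W_0=m$. Using $e^{\lambda x}\le1+(e^\lambda-1)x$ on $[0,1]$,
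\[
\frac{W_t}{W_{t-1}}=\sum_y\pi_t(y)e^{\lambda\ell_{v_t}(\pi_t,y)}\le1+\mu(e^\lambda-1).
\]
Thus $\ln W_n\le\ln m+n\mu(e^\lambda-1)$. By Jensen's inequality, $\ln W_n\ge\ln|H|+\frac\lambda{|H|}\sum_{y\in H}\hM(y)$. This proves (1).

Part (2) holds because $v_t$ is independent of $\pi_t$.

For (3), write $\bar\ell_t:=\E_{v\sim\D}[\ell_v(\pi_t,y)]$. Since $e^{-\eta x}\le1-(1-e^{-\eta})x$ on $[0,1]$,
\[
\E\big[e^{-\eta\ell_{v_t}(\pi_t,y)}\mid v_1,\dots,v_{t-1}\big]\le\exp\big(-(1-e^{-\eta})\bar\ell_t\big).
\]
Iterating gives $\E\exp\big((1-e^{-\eta})M(y)-\eta\hM(y)\big)\le1$, and Markov's inequality proves (3).
\end{proof}

\section{Missing Proofs in Section~\ref{sec:lower}}\label{app:lower}
\begin{proof}[Proof of Proposition~\ref{prop:planted}]
Let $\mu:=\frac1{k+1}$ and
\[
V:=\int_0^1(x^k-\mu)^2\,dx=\frac{k^2}{(2k+1)(k+1)^2}\ge\frac\mu6 .
\]
Put $a:=2\gamma\mu/V\le12\gamma\le2$ and $f(x):=1+a(x^k-\mu)$. Since $a\mu\le1$, the function $f$ is a probability density on $[0,1]$. It satisfies
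\[
\int_0^1x^kf(x)\,dx=(1+2\gamma)\mu,\qquad\int_0^1f^2=1+a^2V\le1+24\gamma^2\mu .
\]
In the population $\D_y$, a user ranks the responses by independent utilities. The utility of $y$ has density $f$, and all other utilities are uniform on $[0,1]$. We may reveal the annotators' utilities to the learner. Let $P_y$ be the joint law of these utilities and the learner's randomness, and let $P$ be the corresponding law when all utilities are uniform.

Under $\D_y$, the response $y$ beats any $k$ responses that do not include it with probability at least $(1+2\gamma)\mu$. Hence $\Loss(\sigma)\le(1+\gamma)\mu$ implies $\Pr_{S\sim\sigma}[y\in S]\ge\gamma/(1+2\gamma)\ge\gamma/2$. Let $\Lambda$ be the set of responses that the learner's output includes with probability at least $\gamma/2$. The inclusion probabilities sum to at most $k$, so $|\Lambda|\le2k/\gamma$.

A learner that succeeds with probability at least $1/2$ on every population has $P_y[y\in\Lambda]\ge1/2$ for all $y$. By the Cauchy--Schwarz inequality,
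\[
\frac14\le P_y[y\in\Lambda]^2\le P[y\in\Lambda]\cdot\E_P\Big[\Big(\frac{dP_y}{dP}\Big)^2\Big]\le P[y\in\Lambda]\,e^{24\gamma^2\mu n}.
\]
Summing over $y$ gives $m/4\le(2k/\gamma)e^{24\gamma^2\mu n}$, which is the claimed bound.
\end{proof}

\section{Missing Proofs in Section~\ref{sec:mpne}}\label{app:mpne}
\begin{proof}[Proof of Theorem~\ref{thm:mpne}]
Let $f_{i,s}$ be the fraction of annotators of type $(i,s)$, and let $b:=k/(7\ln k)$. We take $k$ large throughout, so $b\ge1$. Call a feature $i\in[d]$ \emph{crowded} if more than $b$ annotators have a type of the form $(i,s)$.

\textbf{The sample.} With probability $1-o(1)$, the following three events hold.
\begin{enumerate}
\item[(a)] At most a $k^{-6}$ fraction of the annotators belong to crowded features.
\item[(b)] $\sum_sf_{0,s}\ge0.005$.
\item[(c)] $\sum_sf_{0,s}^2\le\sqrt{\ln k}/k$.
\end{enumerate}
For (a), condition on a given annotator belonging to feature $i\in[d]$. The number $B$ of other annotators in that feature is binomial with mean at most $n\theta/d\le b/4$. Thus $\Pr[B+1>b]\le2^{1-b}\,\E2^B\le2^{1-b}e^{b/4}\le2e^{-b/4}$. By Markov's inequality, (a) fails with probability at most $2k^6e^{-b/4}=o(1)$. Event (b) follows from Chebyshev's inequality, since $1-\theta\ge0.01$ and $n\ge k$. Event (c) follows from Markov's inequality, since $\E\sum_sf_{0,s}^2\le1/n+1/K\le2/k$.

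Assume (a)--(c), and let $\pi$ be any empirical MPNE. Write $a_{i,s}:=\pi(A_{i,s})$ and $p:=\pi(y^\circ)$. The payoffs \eqref{eq:payoff} are
\[
u(y)=\sum_{i=0}^df_{i,y_i}(1-a_{i,y_i})^k\quad(y\ne y^\circ),
\qquad
u(y^\circ)=\sum_{i=1}^d\sum_{s=1}^Kf_{i,s}(1-a_{i,s}-p)^k .
\]

\textbf{Some vector has payoff at least $0.004k^{-4}$.} The set $T:=\{s:a_{0,s}>(\ln k)/k\}$ has at most $k/\ln k$ elements. By (c) and the Cauchy--Schwarz inequality, $\sum_{s\in T}f_{0,s}\le(\ln k)^{-1/4}=o(1)$. By (b), some $s\notin T$ then has $f_{0,s}\ge0.004/K$. For this symbol, $(1-a_{0,s})^k\ge(1-(\ln k)/k)^k\ge k^{-2}$. Any vector with $y_0=s$ has the stated payoff.

\textbf{The compromise has payoff at most $2k^{-6}$.} Fix an uncrowded feature $i\in[d]$ and a symbol $s$ with $f_{i,s}>0$. We claim that $(1-a_{i,s}-p)^k\le k^{-6}$, and we may assume that $a_{i,s}+p<1$.

The payoff of a vector is a sum over its features. Hence, for every vector $y$ in the support of $\pi$, the symbol $y_i$ maximizes $s'\mapsto f_{i,s'}(1-a_{i,s'})^k$. This maximum is positive, so every maximizer is among the at most $b$ symbols observed in feature $i$. The vectors have total mass $1-p$, so some maximizer $s'$ has $a_{i,s'}\ge(1-p)/b$. Since $f_{i,s'}\le b/n\le bf_{i,s}$,
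\[
(1-a_{i,s})^k\le b(1-a_{i,s'})^k\le be^{-k(1-p)/b}.
\]
It follows that
\[
(1-a_{i,s}-p)^k\le(1-a_{i,s})^k(1-p)^k\le be^{-k(1-p)/b-kp}\le be^{-k/b}\le k^{-6}.
\]
This proves the claim. Together with (a), it gives $u(y^\circ)\le2k^{-6}$.

\textbf{The loss.} For large $k$ we have $2k^{-6}<0.004k^{-4}$, so $y^\circ$ does not maximize $u$ and $\pi(y^\circ)=0$. The $k$ samples from $\pi$ are then all vectors, and for each $i\in[d]$ they meet at most $k$ of the $K$ sets $A_{i,s}$. A user of type $(i,s)$ whose set is missed strictly prefers $y^\circ$ to every sample. Therefore $\Loss(\pi^{\otimes k},y^\circ)\ge\theta(1-k/K)=\theta(1-1/k)$.
\end{proof}

\end{document}
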